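\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Sharp bounds on the number of constraints for positive\\ $D_\alpha$-reference priors with many nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear constraints on reference priors built from an $\alpha$-divergence, $0<\alpha<1$, have been proposed to correct the Jeffreys prior. We ask how many constraints are needed to correct its inconsistency under many nuisance parameters. We consider regular models with between $N$ and $2N$ strata of each of $q$ types, and a common parameter in a compact set on which the Jeffreys volumes of the nuisance parameters depend nondegenerately. The $p$ constraint functions may depend on $N$ but not on the exact numbers of strata; their prescribed values are free. For most designs, every positive constrained reference prior then has a posterior error of order at least $(p+1)^{-1/q}$. In the Gaussian Neyman--Scott model with constraints on the variances, the optimal worst-case order is $(p+1)^{-1/q}+N^{-1/2}$. The parametric rate thus costs of order $N^{q/2}$ constraints, whereas $q$ suffice under the Kullback--Leibler divergence. For one variance, we determine with exact constants how closely the usual reference prior and its posterior can be approached. If the constraints are ordinary moments, consistency of a positive prior requires a number proportional to the number of strata, and we find the sharp proportion.
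\end{abstract}

\section{Introduction}

Reference analysis selects the prior under which the data are expected to be most informative \cite{Bernardo1979}. In a regular model, with all parameters treated alike, the result is the Jeffreys prior $J$. This holds for the Kullback--Leibler (KL) divergence \cite{Clarke1994}, and for the $\alpha$-divergences $D_\alpha$ with $0<\alpha<1$ \cite{Liu2014,VB2023}. The Jeffreys prior has known defects. It can be costly to evaluate, its posterior can be improper, and with many nuisance parameters its posterior can be inconsistent, as in the model of Neyman and Scott \cite{Neyman1948}.

Several remedies change the optimization problem. Berger and Bernardo \cite{Berger1992} treat the parameters sequentially. Clarke and Wasserman \cite{Clarke1993} use a penalized criterion, and Sun and Berger \cite{Sun1998} prescribe part of the prior. One can also impose linear constraints $\int g_j\Pi=c_j$, $j\le p$, on the prior $\Pi$. Under the KL divergence the solution is proportional to $J\exp(\sum_j\lambda_jg_j)$ \cite{BernardoSmith1994}. Van Biesbroeck \cite{VB2024} showed that under $D_\alpha$ a positive solution has the form
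\begin{equation}\label{eq:form}
J\cdot\Big(\lambda_0+\sum_{j=1}^p\lambda_jg_j\Big)^{1/\alpha}.
\end{equation}
He used constraints to address tractability and propriety, and argued that $D_\alpha$ has the advantage of letting a constraint act more gently than it does under the KL divergence. A numerical implementation is given in \cite{Baillie2025}. The behavior of $J$ in high dimension comes first among the defects listed in \cite[Section 4.1]{VB2024}, where it is left to the sequential construction.

This paper determines how far the priors \eqref{eq:form} can go against that defect. We work with stratified models, where each stratum has its own nuisance parameter, and we count the constraints that are needed when the functions $g_j$ are chosen knowing the number of strata only up to a factor of two. We prove a lower bound for arbitrary bounded $g_j$, under a regularity and nondegeneracy assumption on the model. In the Gaussian model, with variances in a compact range, we match it and obtain exact constants. The table summarizes the case of one standard deviation $\sigma\in[1,e^L]$, constraints on $\sigma$, and positive priors.

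\begin{center}
\begin{tabular}{llll}
\hline
Constraints & Goal & $D_\alpha$ needs & Enough for KL\\
\hline
arbitrary, $N\le n\le2N$ & error $O(N^{-1/2})$ & order $\sqrt N$ & $1$\\
arbitrary, $N\le n\le2N$ & reference posterior to $N^{-\gamma}$ & $\sim\pi^{-1}\sqrt{2\gamma\alpha LN\log N}$ & $1$\\
moments, $n$ known & consistency & $\sim\alpha(1-e^{-L/2})\,n$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}

Here $n$ is the number of strata, and the second line refers to total variation. To our knowledge, no lower bound on the number of constraints was available. The special behavior of the KL divergence on independent systems is classical \cite{Shore1980}, and our results measure a statistical cost of leaving it.

The proofs draw on several known ideas. The link between posterior concentration and the prior mass of small balls comes from \cite{Ghosal2000}, and was used for lower bounds in \cite{Castillo2008}. One of our results amounts to finding the best low-rank approximation of the kernel $e^{su}$ in relative error on a large square. The closest result we know is Moussa's solution of that problem for the Cauchy kernel \cite{Moussa2019}. We use sums of shifted Gaussians as in \cite{Mazya1996}, and theta functions to bound Gaussian Toeplitz matrices as in \cite{Baxter1994}. The threshold for moments is a consequence of the theory of incomplete polynomials \cite{Lorentz1977,Saff1978,Golitschek1980}.

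Sections \ref{sec:models} and \ref{sec:priors} define the models and the priors. The results are stated in Section \ref{sec:results}, discussed in Section \ref{sec:discussion} and illustrated in Section \ref{sec:example}. Section \ref{sec:proofs} contains the proofs and Section \ref{sec:conclusion} concludes.

\section{Stratified models}\label{sec:models}

A common parameter $\psi$ lies in a compact convex set $\Psi\subset\RR^d$ with nonempty interior. There are $q$ types of strata. A stratum of type $t$ has its own nuisance parameter $\mu\in M_t$ and a positive likelihood $\ell_t(\cdot|\psi,\mu)$. Strata are independent. A \emph{design} $n=(n_1,\dots,n_q)$ gives the number of strata of each type, and ranges over
\[
\cD_N=\{N,\dots,2N\}^q,\qquad N\ge1.
\]
We write $\bmu=(\mu_{t,i})$ for all the nuisance parameters, $P_{\psi,\bmu}$ for the law of the data $y$, and $J_n$ for the Jeffreys density of $(\psi,\bmu)$. We consider two settings.

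\begin{assu}[Regular stratified model]\label{assu}
Each $M_t$ is a compact box, and the following hold.
\begin{itemize}
\item[(i)] The Fisher matrix of $\ell_t$ in $(\psi,\mu)$ is positive definite and $C^1$ near $\Psi\times M_t$.
\item[(ii)] $\KL(\ell_t(\cdot|\psi,\mu)\,\|\,\ell_t(\cdot|\psi',\mu))\le C|\psi-\psi'|^2$ for all $\psi,\psi',\mu$.
\item[(iii)] Let $j_t(\psi,\mu)^2$ be the determinant of the nuisance block of the Fisher matrix, and put
\[
v_t(\psi)=\int_{M_t}j_t(\psi,\mu)\,d\mu,\qquad b=(-\log v_1,\dots,-\log v_q).
\]
The derivative of $b$ has rank $q$ at some interior point of $\Psi$.
\end{itemize}
\end{assu}

For $q=1$, condition (iii) says only that the Jeffreys volume $v_1(\psi)$ of the nuisance parameter is not constant. We denote by $\Lambda_\psi$ the law under which the $\mu_{t,i}$ are independent with densities $j_t(\psi,\cdot)/v_t(\psi)$.

\begin{defi}[Gaussian model]\label{def:gauss}
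A stratum of type $t$ consists of $k\ge2$ independent $\mathcal N(\mu,\sigma_t^2)$ observations, with $\mu\in\RR$ and $\psi=(\log\sigma_1,\dots,\log\sigma_q)\in[0,L]^q$.
\end{defi}

In this model $J_n\propto e^{-n\cdot\psi}$, and we set $b(\psi)=\psi$. The Jeffreys posterior of $\sigma_t^2$ concentrates at $(1-1/k)\sigma_t^2$ whenever that value is in the allowed range. The usual remedy \cite{Berger1992} is the prior $\Pi_0$ that is flat in $(\psi,\bmu)$.

\paragraph{Notation.} Priors are identified with their densities. The \emph{posterior error} of $\Pi$ is
\[
r_n(\Pi)=\sup_{\psi,\bmu}\ \EE_{\psi,\bmu}\int|\psi'-\psi|\,\Pi(d\psi'|y).
\]
Under Assumption \ref{assu}, $\bar r_n(\Pi)\le r_n(\Pi)$ denotes the same quantity with the supremum over $\bmu$ replaced by the average under $\Lambda_\psi$. We fix $\alpha\in(0,1)$. The positive constants $c,C$, and those implied by $\asymp$, depend only on the model and on $\alpha$ unless stated otherwise. They may change from line to line.

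\section{Constrained reference prior definitions}\label{sec:priors}

On a compact parameter set, the $D_\alpha$-reference prior over a class minimizes $\int\Pi^{1+\alpha}J^{-\alpha}$ among the probability densities of the class \cite[Proposition 3.3]{VB2024}. We take this as the definition. Its KL counterpart minimizes $\int\Pi\log(\Pi/J)$. We use the following description.

\begin{prop}[{\cite[Proposition 4.4]{VB2024}}]\label{prop:form}
Let the parameter set be compact, and let $1,g_1,\dots,g_p$ be bounded, a.e.\ continuous and linearly independent. If the $D_\alpha$-reference prior under the constraints $\int g_j\Pi=c_j$ is a.e.\ positive, it has the form \eqref{eq:form}. Conversely, a prior of the form \eqref{eq:form} that satisfies the constraints is that reference prior.
\end{prop}

Letting the values $c_j$ vary, we see that only the span of $1,g_1,\dots,g_p$ matters.

\begin{defi}\label{def:system}
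Under Assumption \ref{assu}, a \emph{system of $p$ constraints} is a linear space $V$ of bounded measurable functions on $\Psi\times M_1\times\dots\times M_q$ that contains the constants and has dimension at most $p+1$. For $f\in V$, put
\[
\bar f_n(\psi,\bmu)=\frac1{n_1\cdots n_q}\sum_{i_1,\dots,i_q}f(\psi,\mu_{1,i_1},\dots,\mu_{q,i_q}).
\]
The constraints prescribe the prior expectations of these averages. We set
\[
\cP_n(V)=\big\{\Pi\propto J_n\,\bar f_n^{\,1/\alpha}:\ f\in V,\ \bar f_n\ge0\text{ a.e.},\ \bar f_n\text{ not a.e.\ zero}\big\}.
\]
In the Gaussian model the definitions are the same, with $V$ consisting of functions of $\psi$ alone.
\end{defi}

Thus $\cP_n(V)$ contains every positive reference prior obtainable from $V$, whatever values are prescribed. The definition covers moments and quantiles of $\psi$. Under Assumption \ref{assu} it also covers constraints on the nuisance parameters and on the prior predictive law of a stratum. Imposing a constraint on every stratum, with a common value, counts as one constraint, because symmetrizing a prior does not increase the convex criterion.

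In the Gaussian model, one first restricts the means to $[-i,i]$. By Jensen's inequality the minimizer is flat in $\bmu$, and its $\psi$-marginal does not depend on $i$. Letting $i\to\infty$, as in \cite{VB2024}, gives a prior flat in $\bmu$ with a proper density on $\Psi$. All priors in the Gaussian model are understood to be of this kind. We write $w$ for the density on $\Psi$, up to a constant factor. For $\Pi\in\cP_n(V)$,
\begin{equation}\label{eq:w}
w(\psi)=f(\psi)^{1/\alpha}e^{-n\cdot\psi},\qquad f\in V.
\end{equation}

\section{The number of constraints}\label{sec:results}

\subsection{Motivations}

Any continuous positive prior $\Pi$ on a compact set is a constrained reference prior: take the single function $g=(\Pi/J)^\alpha$. The count of constraints is therefore meaningful only when they are not derived from the desired answer. Expert judgments, the source of constraints suggested in \cite[Remark 4.5]{VB2024}, are of this kind. A statement about a measurement variance, or about the outcome of one stratum, does not change with the number of strata that end up being sampled.

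We ask for much less. The space $V$ may depend on the model and on $N$, and the prescribed values may be tuned to each design. We require only that one space $V$ serve for the designs in $\cD_N$. For ordinary moments we drop this requirement too.

\subsection{A lower bound for arbitrary constraints}

\begin{thm}\label{thm:general}
Consider a model that satisfies Assumption \ref{assu}, or the Gaussian model. For every $N\ge1$, every system $V$ of $p\ge0$ constraints and every $\rho>0$,
\begin{equation}\label{eq:count}
\#\big\{n\in\cD_N:\ r_n(\Pi)\le\rho\text{ for some }\Pi\in\cP_n(V)\big\}\le C\,(p+1)\,(N\rho)^q .
\end{equation}
Under Assumption \ref{assu}, if $V$ consists of functions of $\psi$ alone, \eqref{eq:count} also holds with $\bar r_n$ in place of $r_n$.
\end{thm}

\begin{proof}
See Section \ref{sec:pfgeneral}. A small error forces $f$ to compensate the factor $e^{-\alpha n\cdot b(\psi)}$. Functions that do so for well-separated designs are linearly independent.
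\end{proof}

In particular, for a small enough $c$, on $99\%$ of the designs every prior in $\cP_n(V)$ has error greater than $c(p+1)^{-1/q}$. A bounded number of constraints never gives uniform consistency. For constraints on $\psi$, this remains so even when the nuisance parameters are really drawn from $\Lambda_\psi$. In the Gaussian model the bound is attained.

\begin{thm}\label{thm:rate}
Consider the Gaussian model.
\begin{itemize}
\item[(i)] Divide $[0,L]^q$ into $K^q$ equal cubes. Every prior that gives them equal masses satisfies $r_n(\Pi)\le C(K^{-1}+N^{-1/2})$ for all $n\in\cD_N$.
\item[(ii)] With $V$ ranging over the systems of $p$ constraints,
\[
\inf_V\ \max_{n\in\cD_N}\ \inf_{\Pi\in\cP_n(V)}r_n(\Pi)\asymp(p+1)^{-1/q}+N^{-1/2}.
\]
\item[(iii)] Under the $q$ constraints $\int\psi_t\,\Pi=L/2$, the KL-reference prior is $\Pi_0$ for every design, and $r_n(\Pi_0)\le CN^{-1/2}$ for $n\in\cD_N$.
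\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{sec:pfrate}. The optimal order in (ii) is reached by prescribing the masses of the cubes in (i).
\end{proof}

\subsection{Exact constants for one variance}

We now take the Gaussian model with $q=1$, and ask how well $\Pi_0$ can be imitated. The \emph{distortion} of a prior is $\operatorname{ess\,sup}w/\operatorname{ess\,inf}w$. It bounds the factor by which any posterior probability can differ from its value under $\Pi_0$. Define
\begin{align*}
\Delta(p,N)&=\inf_V\ \max_{n\in\cD_N}\ \inf_{\Pi\in\cP_n(V)}\ \frac{\operatorname{ess\,sup}w}{\operatorname{ess\,inf}w},\\
\cE(p,N)&=\inf_V\ \max_{n\in\cD_N}\ \inf_{\Pi\in\cP_n(V)}\ \sup_{\psi,\bmu}\ \EE_{\psi,\bmu}\,d_{\mathrm{TV}}\big(\Pi(\cdot|y),\Pi_0(\cdot|y)\big),
\end{align*}
where $V$ ranges over the systems of $p$ constraints. For $h>0$, put
\[
\Gamma(h)=\frac{\sum_{j\in\ZZ,\ j\text{ even}}e^{-h^2j^2/2}}{\sum_{j\in\ZZ,\ j\text{ odd}}e^{-h^2j^2/2}}.
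\]

\begin{thm}\label{thm:exact}
In the Gaussian model with $q=1$, let $N\to\infty$ and $p=p_N$.
\begin{itemize}
\item[(i)] If $p/\sqrt{\alpha LN}\to\tau\in(0,\infty)$, then $\Delta(p,N)\to\Gamma(1/\tau)^{1/\alpha}$.
\item[(ii)] $\cE(p,N)\to0$ if and only if $p/\sqrt N\to\infty$. If this holds and $p=o(N)$, then
\[
\cE(p,N)=\exp\Big(-(1+o(1))\frac{\pi^2p^2}{2\alpha LN}\Big).
\]
\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{sec:pfexact}. The optimal values are approached by constraints that are equally spaced Gaussian functions of $\log\sigma$. Jacobi's triple product gives both their error and the matching lower bound.
\end{proof}

Since $\cE$ is nonincreasing in $p$, for fixed $\gamma>0$ the least $p$ with $\cE(p,N)\le N^{-\gamma}$ is equivalent to $\pi^{-1}\sqrt{2\gamma\alpha LN\log N}$.

\subsection{Moment constraints}

Let $V_p$ be the space of polynomials in $\sigma$ of degree at most $p$. It corresponds to prescribing the first $p$ moments of $\sigma$. The next result holds for each design separately.

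\begin{thm}\label{thm:moments}
In the Gaussian model with $q=1$, let $\tau_*=\alpha(1-e^{-L/2})$.
\begin{itemize}
\item[(i)] If $\limsup p_n/n<\tau_*$, then $\liminf_n\inf_{\Pi\in\cP_n(V_{p_n})}r_n(\Pi)>0$.
\item[(ii)] If $\liminf p_n/n>\tau_*$, there are positive priors $\Pi_n\in\cP_n(V_{p_n})$ whose distortion tends to $1$. In particular $r_n(\Pi_n)=O(n^{-1/2})$.
\item[(iii)] For all $n$ and $p$, every truncated prior $\Pi\propto J_n\max(f,0)^{1/\alpha}$ with $f\in V_p$ satisfies $r_n(\Pi)\ge c/(p+1)$.
\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{sec:pfmoments}. Up to a bounded factor, $w^\alpha$ is a polynomial in $1/\sigma$ with a zero of high order at the origin. Such a polynomial is exponentially small on an explicit interval.
\end{proof}

Under the KL divergence, $O(\log n)$ moments give a distortion that tends to $1$. Indeed, the Taylor polynomial $f$ of degree $p$ of $n\log\sigma$ at $e^L$ has error at most $Cn(1-e^{-L})^p$ on $[1,e^L]$, and one takes the prior proportional to $J_ne^f$.

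\section{Discussions}\label{sec:discussion}

Each new stratum multiplies the Jeffreys marginal of $\psi$ by $v_t(\psi)$. Under the KL divergence, a change of Lagrange multiplier absorbs this factor. Under $D_\alpha$, the space $V$ itself must follow the functions $e^{\alpha n\cdot b}$. The mild action of a constraint, which helps when only a tail has to be adjusted, is thus a handicap here. Theorem \ref{thm:rate} makes this precise: in order of magnitude, the best system of $p$ constraints does no better than a histogram with $p+1$ cells, and once the histogram is prescribed, any prior that fits it attains that order.

Positivity is the hypothesis under which \eqref{eq:form} is derived in \cite{VB2024}, and it is natural for a default prior. It cannot simply be removed from Theorem \ref{thm:general}. In the Gaussian model with $q=1$, divide $[0,L]$ into $N$ equal cells. In each cell choose disjoint short intervals, one for each $n\in\cD_N$, in such a way that the $N$ intervals labeled $n$ have equal $J_n$-masses. Let $g$ equal the label on these intervals and $0$ elsewhere. The two constraints $\int g\Pi=n$ and $\int g^2\Pi=n^2$ confine the prior to $\{g=n\}$. By H\"older's inequality the minimizer is $J_n$ restricted to that set, and Theorem \ref{thm:rate}(i) gives it an error $O(N^{-1/2})$. By Theorem \ref{thm:moments}(iii), truncation offers no such escape for moments.

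In Theorem \ref{thm:rate}, the prescribed values do not depend on the design. In the upper bounds of Theorems \ref{thm:exact} and \ref{thm:moments} they do, and we do not claim that the same constants can be reached with fixed values. All the lower bounds hold in both cases. None of them applies to the sequential construction of \cite{Berger1992}.

\section{An example}\label{sec:example}

The illustration in \cite{VB2024} is the two-piece model of Rubio and Steel \cite{Rubio2014}. In its Gaussian version, one observation has density
\[
\frac{\sqrt{2/\pi}}{\sigma_1+\sigma_2}\exp\Big(-\frac{(y-\mu)_-^2}{2\sigma_1^2}-\frac{(y-\mu)_+^2}{2\sigma_2^2}\Big).
\]
Suppose that $n$ groups of $k$ observations have their own modes $\mu_i\in[-1,1]$, and share the scales $\psi=(\sigma_1,\sigma_2)$, which lie in a compact box of $(0,\infty)^2$. The Fisher matrix is smooth and positive definite \cite{Rubio2014}, and its nuisance entry is $k/(\sigma_1\sigma_2)$. For fixed $\mu$ the model is a regular exponential family, whose KL divergences do not depend on $\mu$. The volume $v_1\propto(\sigma_1\sigma_2)^{-1/2}$ is not constant. Assumption \ref{assu} therefore holds with $q=1$. For any $p$ bounded constraints on the scales, all positive reference priors have $\bar r_n\ge c/(p+1)$ for most $n\in\cD_N$.

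In the symmetric case of Definition \ref{def:gauss}, Theorem \ref{thm:exact} shows how abrupt the transition is. For the Hellinger case $\alpha=1/2$, the limits are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
$\lim p/\sqrt{\alpha LN}$ & $1/4$ & $1/2$ & $3/4$ & $1$\\
$\lim\Delta(p,N)$, rounded & $2.2\times10^6$ & $13.7$ & $1.65$ & $1.06$\\
\hline
\end{tabular}
\end{center}

\section{Detailed proofs}\label{sec:proofs}

\subsection{Preliminary estimates}

\paragraph{The Gaussian likelihood.} Let $S_t$ be the residual sum of squares of the strata of type $t$. Then $S_t\sim\sigma_t^2\chi^2_{\nu_t}$ with $\nu_t=(k-1)n_t$. Integrating out the means leaves the likelihood
\[
\bar\ell(\psi)\propto\prod_t\exp\big(-\nu_t\psi_t-S_te^{-2\psi_t}/2\big),
\]
which is also the likelihood of $(S_1,\dots,S_q)$. The posterior of $\psi$ is thus the ordinary posterior in this \emph{reduced model}, which has no nuisance parameter. Let $\psi$ be the true value and $\xi_t=S_t/(\nu_t\sigma_t^2)-1$, so that $\EE\xi_t=0$ and $\EE\xi_t^2=2/\nu_t$. With $\varphi(x)=x+(e^{-2x}-1)/2$,
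\[
\log\frac{\bar\ell(\psi+x)}{\bar\ell(\psi)}=-\sum_t\nu_t\Big(\varphi(x_t)+\xi_t\frac{e^{-2x_t}-1}2\Big).
\]
We have $\varphi(x)\asymp x^2$ on $[-L,L]$. Hence the KL divergence between $\psi$ and $\psi+x$ in the reduced model is at most $CN|x|^2$, and
\begin{equation}\label{eq:quad}
-CN(|x|^2+|\xi|^2)\le\log\frac{\bar\ell(\psi+x)}{\bar\ell(\psi)}\le-cN|x|^2+CN|\xi|^2 .
\end{equation}

\paragraph{The Jeffreys density.} Under Assumption \ref{assu}, the nuisance block of the full Fisher matrix is block diagonal. Its Schur complement is the sum of the $d\times d$ Schur complements of the strata, each of which has its eigenvalues in $[c,C]$. Writing $\Lambda_\psi(\bmu)$ for the density of $\Lambda_\psi$, we get
\begin{equation}\label{eq:schur}
N^{-d/2}J_n(\psi,\bmu)\asymp\prod_{t,i}j_t(\psi,\mu_{t,i})=e^{-n\cdot b(\psi)}\Lambda_\psi(\bmu).
\end{equation}

\begin{lem}\label{lem:marginal}
In both settings there are seminorms $|\cdot|_\psi$ on $V$, depending on $N$ but not on $n\in\cD_N$, with the following property. If $f\in V$ defines $\Pi\in\cP_n(V)$, then a constant multiple of the $\psi$-marginal density of $\Pi$ is $\asymp e^{-n\cdot b(\psi)}|f|_\psi^{1/\alpha}$.
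\end{lem}

\begin{proof}
In the Gaussian model take $|f|_\psi=|f(\psi)|$. Under Assumption \ref{assu}, fix $\psi$, let $\|\cdot\|$ be the norm of $L^{1/\alpha}(\Lambda_\psi)$, and put $|f|_\psi=\|\bar f_{(N,\dots,N)}\|$. By \eqref{eq:schur}, it suffices to show that $3^{-q}|f|_\psi\le\|\bar f_n\|\le|f|_\psi$.

Let $n'$ be $n$ with $n_t$ replaced by $N$. The function $\bar f_n$ is the average of the copies of $\bar f_{n'}$ built on the subsets of $N$ strata of type $t$. Hence $\|\bar f_n\|\le\|\bar f_{n'}\|$. Let $E_1$ integrate out the $\mu_{t,i}$ with $i>N$, and let $E_2$ integrate out all the $\mu_{t,i}$ of that type. Then
\[
\bar f_{n'}=\frac{n_t}NE_1\bar f_n-\frac{n_t-N}NE_2\bar f_n,
\]
so $\|\bar f_{n'}\|\le3\|\bar f_n\|$. Apply this to $t=1,\dots,q$ in turn.
\end{proof}

Write $B(\psi,\eps)=\{\psi'\in\Psi:|\psi'-\psi|\le\eps\}$. The prior mass of a subset of $\Psi$ always refers to the $\psi$-marginal.

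\begin{lem}\label{lem:mass}
Let $n\in\cD_N$ and $\rho>0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] Assumption \ref{assu} holds, $\Pi$ is proper and $r_n(\Pi)\le\rho$;
\item[(b)] the model is Gaussian and $r_n(\Pi)\le\rho$;
\item[(c)] Assumption \ref{assu} holds, $\Pi$ is proper, $\Pi/J_n$ depends only on $\psi$, and $\bar r_n(\Pi)\le\rho$.
\end{itemize}
Then $\rho\ge cN^{-1/2}$. Moreover, with $\eps=8\rho$, for all $\psi,\psi'\in\Psi$,
\begin{equation}\label{eq:chain}
0<\Pi(B(\psi',\eps))\le\exp\big(CN\eps(|\psi-\psi'|+\eps)\big)\,\Pi(B(\psi,\eps)).
\end{equation}
\end{lem}

\begin{proof}
We start with (a). The only property of the model that we use is
\begin{equation}\label{eq:kl}
\KL(P_{\psi,\bmu}\|P_{\psi',\bmu})\le CN|\psi-\psi'|^2 .
\end{equation}
The argument therefore also proves (b), when applied to the reduced model.

Take two points at distance $c_0N^{-1/2}$, with $c_0$ so small that, by Pinsker's inequality, the two laws are within $1/2$ in total variation. For every $y$, the posterior mean distances to the two points add up to at least $c_0N^{-1/2}$. Integrating against the minimum of the two laws gives $2\rho\ge c_0N^{-1/2}/2$. In particular $N\eps^2\ge c$.

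Next fix $\psi$, and put $B=B(\psi,\eps)$ and $B'=B(\psi,2\eps)$. We claim that
\begin{equation}\label{eq:double}
\Pi(B')\le e^{CN\eps^2}\Pi(B).
\end{equation}
We may assume $\Pi(B')>0$. Define
\[
Q=\int P_{\psi',\bmu}\,\Pi(d\psi',d\bmu\,|\,\psi'\in B'),\qquad P=\int P_{\psi,\bmu}\,\Pi(d\psi',d\bmu\,|\,\psi'\in B').
\]
By \eqref{eq:kl} and convexity, $\KL(P\|Q)\le CN\eps^2$. Let $E=\{y:\Pi(B|y)\ge1/2\}$. Markov's inequality gives $P(E^c)\le2\rho/\eps=1/4$. The measure $\Pi(B')Q$ is bounded above by the prior predictive law, under which $\Pi(B|y)$ has mean $\Pi(B)$. Thus $Q(E)\le2\Pi(B)/\Pi(B')$. The data processing inequality gives
\[
\KL(P\|Q)\ge\tfrac34\log(1/Q(E))-\log2 .
\]
Since $N\eps^2\ge c$, these bounds imply \eqref{eq:double}.

Join $\psi$ to $\psi'$ by $\lceil|\psi-\psi'|/\eps\rceil$ steps of length at most $\eps$, and apply \eqref{eq:double} at each step. This gives the upper bound in \eqref{eq:chain}. Some ball of radius $\eps$ has positive mass, hence all do.

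In case (c), replace $P_{\psi,\bmu}$ in the two-point argument, and $P$ above, by $\bar P_\psi=\int P_{\psi,\bmu}\Lambda_\psi(d\bmu)$. The densities $j_t/v_t$ are bounded below and Lipschitz in $\psi$, so $\KL(\Lambda_\psi\|\Lambda_{\psi'})\le CN|\psi-\psi'|^2$. By the chain rule and data processing, \eqref{eq:kl} holds for $\bar P_\psi$ and $\bar P_{\psi'}$. By \eqref{eq:schur}, $Q\ge c\int\bar P_{\psi'}\Pi(d\psi'|B')$. Therefore $\KL(\bar P_\psi\|Q)\le C+CN\eps^2$, and the rest is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pfgeneral}

Call a design \emph{good} if it is counted in \eqref{eq:count}, and assume that there is one. For each good $n$, choose $f_n\in V$ that defines a prior of error at most $\rho$. Put $\eps=8\rho$. Lemma \ref{lem:mass} applies to every case of the theorem, and gives $N\eps^2\ge c$.

\paragraph{A location for each design.} By the rank condition and the implicit function theorem, $b$ has a Lipschitz right inverse on some cube of side $\delta>0$. We can thus choose $x_0\in\RR^q$ and points $\psi_m\in\Psi$, $m\in\cD_N$, such that
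\[
b(\psi_m)=x_0+\delta m/N,\qquad|\psi_n-\psi_m|\le C|n-m|/N .
\]
With $\Phi(m)=m\cdot x_0+\delta|m|^2/(2N)$,
\begin{equation}\label{eq:square}
(n-m)\cdot b(\psi_m)=\Phi(n)-\Phi(m)-\frac\delta{2N}|n-m|^2 .
\end{equation}
Since $1/\alpha>1$, the formula
\[
\|f\|_m=\Big(e^{\Phi(m)}\int_{B(\psi_m,\eps)}|f|_\psi^{1/\alpha}e^{-m\cdot b(\psi)}\,d\psi\Big)^\alpha
\]
defines a seminorm on $V$. By Lemmas \ref{lem:marginal} and \ref{lem:mass}, $\|f_n\|_n>0$ for good $n$. Rescale $f_n$ so that $\|f_n\|_n=1$.

In the integral defining $\|f_n\|_m$, write $e^{-m\cdot b}=e^{(n-m)\cdot b}e^{-n\cdot b}$. On $B(\psi_m,\eps)$ we have $(n-m)\cdot b\le(n-m)\cdot b(\psi_m)+C\eps|n-m|$. The two lemmas compare the remaining integral with the same integral over $B(\psi_n,\eps)$, which equals $e^{-\Phi(n)}$. Using \eqref{eq:square}, and absorbing constant factors in $e^{CN\eps^2}$, we obtain
\begin{equation}\label{eq:offdiag}
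\|f_n\|_m^{1/\alpha}\le\exp\Big(-\frac\delta{2N}|n-m|^2+C\eps|n-m|+CN\eps^2\Big).
\end{equation}

\paragraph{Linear independence.} Let $H=\lceil AN\eps\rceil$, where $A$ is a large constant. Suppose that $n-m=Hz$ with $z\in\ZZ^q\setminus\{0\}$. The last two terms in \eqref{eq:offdiag} add up to at most $C(A^{-1}+A^{-2})|n-m|^2/N$, and $|n-m|^2/N\ge cA^2|z|^2$. For large $A$ it follows that $\|f_n\|_m\le e^{-cA^2|z|^2}$, with $c$ independent of $A$. Fix $A$ so large that these bounds sum to less than $1$ over $z\neq0$.

Consider the good designs in one residue class modulo $H\ZZ^q$. Suppose that $\sum_na_nf_n=0$ is a nontrivial relation among them, and choose $m$ with $|a_m|$ maximal. Then
\[
|a_m|=\|a_mf_m\|_m\le\sum_{n\ne m}|a_n|\,\|f_n\|_m<|a_m|,
\]
which is impossible. Each class therefore contains at most $\dim V\le p+1$ good designs. There are $H^q$ classes, and $H\le CN\rho$ because $N\eps\ge c$. This proves \eqref{eq:count}.\qed

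\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:pfrate}

For (i), let $\psi$ be the true value and put $s=2\sqrt qL/K+N^{-1/2}+|\xi|$. For $R\ge s$, the ball $B(\psi,R)$ contains every cube that meets $B(\psi,R/2)$, and every cube that meets $B(\psi,R)$ lies in $B(\psi,2R)$. Hence $\Pi(B(\psi,R))\asymp\min(R,1)^q$. By \eqref{eq:quad}, for $j\ge1$,
\[
\Pi\big(js<|\psi'-\psi|\le(j+1)s\,\big|\,y\big)\le C(j+1)^q\exp\big(-Ns^2(cj^2-C)\big).
\]
Since $Ns^2\ge1$, the posterior mean of $|\psi'-\psi|$ is at most $Cs$. As $\EE|\xi|\le CN^{-1/2}$, this proves (i).

For (ii), take $K=\lfloor(p+1)^{1/q}\rfloor$ and let $V$ be spanned by the indicators of the cubes. For each $n$, some positive $f\in V$ gives the cubes equal masses in \eqref{eq:w}, and (i) gives the upper bound. Conversely, if every design admits a prior of error at most $\rho$, then \eqref{eq:count} gives $\rho\ge c(p+1)^{-1/q}$, and Lemma \ref{lem:mass} gives $\rho\ge cN^{-1/2}$.

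For (iii), the KL criterion for a probability density $w$ is, up to a constant, $\int w\log w+\sum_tn_t\int\psi_tw$. The constraints fix the second term. The uniform density satisfies them and minimizes the first. The bound on its error follows from (i) by letting $K\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:pfexact}

\paragraph{Rescaling.} Put $T=\alpha LN$, $G(u)=e^{-u^2/2}$, and
\[
u=\sqrt T\,\psi/L,\qquad\kappa=\sqrt T/N,\qquad s_n=\kappa(n-N).
\]
Then $u$ ranges over $[0,\sqrt T]$, and the $s_n$, $n\in\cD_N$, are the multiples of $\kappa$ in that interval. We regard all functions of $\psi$ as functions of $u$. Since $s_nu=\alpha(n-N)\psi$, equation \eqref{eq:w} reads
\begin{equation}\label{eq:rescale}
w(u)^\alpha\,G(u-s_n)=e^{-s_n^2/2}\,e^{-\alpha N\psi-u^2/2}f(u).
\end{equation}
For all $n$ and all $f\in V$, these functions lie in one space of dimension at most $p+1$.

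We shall use Jacobi's triple product: for $0<r<1$ and $z\ne0$,
\begin{equation}\label{eq:jacobi}
\sum_{l\in\ZZ}r^{l^2}z^l=\prod_{m\ge1}(1-r^{2m})(1+r^{2m-1}z)(1+r^{2m-1}z^{-1}).
\end{equation}

\paragraph{Upper bounds.} Given $h,R>0$, let $V$ be spanned by $1$ and the functions
\[
g_j=\exp\big(\alpha N\psi+u^2/2-(u-jh)^2\big),\qquad j\in\ZZ,\quad-R\le jh\le\sqrt T+R.
\]
This is a system of $p$ constraints as soon as
\begin{equation}\label{eq:enough}
(\sqrt T+2R)/h+1\le p.
\end{equation}
For the design $n$, take the positive function $f=\sum_j\exp(s_n^2/2-(s_n-jh)^2)g_j$. Let $t=(u+s_n)/2\in[0,\sqrt T]$. We have
\[
(u-jh)^2+(s_n-jh)^2=(u-s_n)^2/2+2(t-jh)^2 .
\]
By \eqref{eq:rescale}, $w(u)^\alpha$ is therefore a partial sum of $\Theta_h(t)=\sum_{j\in\ZZ}e^{-2(t-jh)^2}$. The omitted terms have $|t-jh|>R$, so
\begin{equation}\label{eq:tail}
0\le\Theta_h(t)-w(u)^\alpha\le e^{-R^2}\sum_{j\in\ZZ}e^{-(t-jh)^2}\le e^{-R^2}(1+\sqrt\pi/h).
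\end{equation}
Poisson summation gives
\begin{equation}\label{eq:poisson}
\Theta_h(t)=\frac{\sqrt{\pi/2}}h\sum_{l\in\ZZ}e^{-\pi^2l^2/(2h^2)}\cos(2\pi lt/h).
\end{equation}
By \eqref{eq:jacobi}, this is an increasing function of $\cos(2\pi t/h)$. Hence
\[
\max\Theta_h/\min\Theta_h=\Theta_h(0)/\Theta_h(h/2)=\Gamma(h).
\]

In case (i), fix $h>1/\tau$ and take $R=T^{1/4}$. Then \eqref{eq:enough} holds for large $N$, and \eqref{eq:tail} gives $\limsup\Delta\le\Gamma(h)^{1/\alpha}$. Let $h\downarrow1/\tau$.

In case (ii), suppose that $p/\sqrt N\to\infty$ and $p=o(N)$. Fix $\gamma>0$, and take $h=(1+\gamma)\sqrt T/p\to0$ and $R=\pi/h=o(\sqrt T)$. Again \eqref{eq:enough} holds for large $N$. By \eqref{eq:tail} and \eqref{eq:poisson}, the distortion is $1+O(e^{-\pi^2/(2h^2)})$. The two posteriors are thus within $O(e^{-\pi^2/(2h^2)})$ in total variation, for every data set. Letting $\gamma\downarrow0$ gives the upper bound on $\cE$. By monotonicity in $p$, $\cE\to0$ whenever $p/\sqrt N\to\infty$.

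\medskip
The lower bounds rest on two lemmas. Put $\theta_\pm(h)=\sum_{l\in\ZZ}(\pm1)^lG(lh)$. Then $\theta_->0$ by \eqref{eq:jacobi}, and $\Gamma=(\theta_++\theta_-)/(\theta_+-\theta_-)$.

\begin{lem}\label{lem:gauss}
Let $(a_j)$ be a finitely supported real sequence, and let $F(u)=\sum_ja_jG(u-jh)$. Then
\[
\sup_{l\in\ZZ}|F(lh)|\ge\theta_-(h)\|a\|_\infty,\qquad\int_\RR|F|\ge\sqrt{2\pi}\,e^{-\pi^2/(2h^2)}\|a\|_1 .
\]
\end{lem}

\begin{proof}
Fix $|t|\le h/2$. Let $r=e^{-h^2/2}$, and let $U$ be the shift $(Ua)_l=a_{l-1}$. The sequence $(F(t+lh))_l$ is the image of $a$ under the operator
\[
\sum_lG(t+lh)U^l=e^{-t^2/2}\prod_{m\ge1}(1-r^{2m})(1+r^{2m-1}e^{-th}U)(1+r^{2m-1}e^{th}U^{-1}).
\]
The identity follows from \eqref{eq:jacobi}, and the product converges in operator norm on $\ell^1$ and on $\ell^\infty$. Each coefficient $x=r^{2m-1}e^{\mp th}$ lies in $[0,1]$, and $\|(1+xU^{\pm1})a\|\ge(1-x)\|a\|$ in both norms. The operator is therefore bounded below by the value of the product at $U=-1$, namely
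\[
\beta(t)=\sum_l(-1)^lG(t+lh)\ge0 .
\]
Taking $t=0$ gives the first bound. For the second, we integrate the $\ell^1$ bound over $t$, and use
\[
\int_{-h/2}^{h/2}\beta(t)\,dt\ge\int_{-h/2}^{h/2}\beta(t)\cos\frac{\pi t}h\,dt=\int_\RR G(t)\cos\frac{\pi t}h\,dt=\sqrt{2\pi}\,e^{-\pi^2/(2h^2)}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:flat}
There is a constant $\eta_0>0$ with the following property. Let $n\in\cD_N$ and $s\in[1,\sqrt T-1]$. Suppose that $\sup_{\psi,\bmu}\EE_{\psi,\bmu}\,d_{\mathrm{TV}}(\Pi(\cdot|y),\Pi_0(\cdot|y))\le\eta$, where $0<\eta\le\eta_0$. Then $w$ can be multiplied by a positive constant so that
\[
\int_0^{\sqrt T}|w(u)^\alpha-1|\,G(u-s)\,du\le C\eta .
\]
\end{lem}

\begin{proof}
Take $u_0\in[1,\sqrt T-1]$ as the true value. The event $\xi^2\le8/N$ has probability at least $3/4$, and the event $d_{\mathrm{TV}}\le2\eta$ has probability at least $1/2$. Fix a data set in both. By \eqref{eq:quad}, the posterior density $\phi$ of $u$ under $\Pi_0$ is at least $c$ on $[u_0-1,u_0+1]$. The posterior density under $\Pi$ is $\phi w/Z(u_0)$ for some $Z(u_0)>0$. Thus
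\[
\int_{u_0-1}^{u_0+1}|w/Z(u_0)-1|\le C\eta .
\]
If $|u_0-u_1|\le1$, the two intervals share an interval of length at least $1$. Comparing the integrals of $w$ there gives $|\log Z(u_0)-\log Z(u_1)|\le C\eta$, provided $\eta_0$ is small. Scale $w$ so that $Z(s)=1$. Then $|\log Z(u_0)|\le C\eta(1+|u_0-s|)$, and so
\[
\int_{u_0-1}^{u_0+1}|w-1|\le C\eta\,e^{C|u_0-s|}.
\]
Cover $[0,\sqrt T]$ by the intervals centered at $1$, at $\sqrt T-1$, and at the points of $s+\ZZ$ between them. Sum against $G(u-s)$, and use $|w^\alpha-1|\le|w-1|$.
\end{proof}

\paragraph{Lower bounds.} Let $h$ be a positive multiple of $\kappa$, let $R\ge1$, and put
\[
\cA=\{j\in\ZZ:R\le jh\le\sqrt T-R\}.
\]
Assume that
\begin{equation}\label{eq:toofew}
(\sqrt T-2R)/h-1>p+1,
\end{equation}
so that $\#\cA>p+1$. For each $j\in\cA$ there is a design $n$ with $s_n=jh$. Let $V$ be any system of $p$ constraints, and let $w_j$ be the density, with any scaling, of a prior in $\cP_n(V)$. By \eqref{eq:rescale}, there is a nonzero vector $(a_j)_{j\in\cA}$ with $\sum_ja_jw_j(u)^\alpha G(u-jh)=0$. The function $F(u)=\sum_ja_jG(u-jh)$ then satisfies
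\begin{equation}\label{eq:relation}
F(u)=\sum_{j\in\cA}a_j\big(1-w_j(u)^\alpha\big)G(u-jh)\qquad\text{for a.e. }u\in[0,\sqrt T].
\end{equation}

For (i), fix $h_0\in(0,1/\tau)$. Since $\kappa\to0$, we can choose $h\to h_0$. Fix $R$ so that $\sum_{|lh|\ge R}G(lh)<\theta_-(h)$ for all $h$ near $h_0$. Condition \eqref{eq:toofew} holds for large $N$. Suppose that all the $w_j$ have distortion at most $D<\infty$. They can be scaled so that $|w_j^\alpha-1|\le\eta$ a.e., where $\eta=(D^\alpha-1)/(D^\alpha+1)$. By \eqref{eq:relation} and continuity,
\[
|F(u)|\le\eta\|a\|_\infty\sum_{j\in\ZZ}G(u-jh)\qquad\text{for all }u\in[0,\sqrt T].
\]
Thus $|F(lh)|\le\eta\,\theta_+(h)\|a\|_\infty$ if $lh\in[0,\sqrt T]$. For all other $l$, we have $|F(lh)|\le\|a\|_\infty\sum_{|l'h|\ge R}G(l'h)$. Lemma \ref{lem:gauss} and the choice of $R$ force $\eta\ge\theta_-(h)/\theta_+(h)$, that is, $D^\alpha\ge\Gamma(h)$. Hence $\liminf\Delta\ge\Gamma(h_0)^{1/\alpha}$. Letting $h_0\uparrow1/\tau$ completes (i).

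For (ii), take $R=1+\pi/h$. Suppose that all the $w_j$ satisfy the hypothesis of Lemma \ref{lem:flat} with some $\eta\le\eta_0$, and scale them as in that lemma with $s=jh$. We use \eqref{eq:relation} on $[0,\sqrt T]$, and the bound $\int_{|t|\ge R}G\le2e^{-R^2/2}$ outside it. This gives
\[
\int_\RR|F|\le\big(C\eta+2e^{-\pi^2/(2h^2)}\big)\|a\|_1 .
\]
Since $\sqrt{2\pi}>2$, Lemma \ref{lem:gauss} gives $\eta\ge ce^{-\pi^2/(2h^2)}$. Taking $c\le\eta_0$, we conclude that \eqref{eq:toofew} implies
\[
\cE(p,N)\ge c\,e^{-\pi^2/(2h^2)}.
\]
If $p\le A\sqrt T$ along a subsequence, for some constant $A>0$, take $h\to1/(2A)$. Then \eqref{eq:toofew} eventually holds along it, so $\cE$ does not tend to $0$. If $p/\sqrt N\to\infty$ and $p=o(N)$, then $\kappa=o(\sqrt T/p)$. For fixed $\gamma\in(0,1)$ we can thus take $h\sim(1-\gamma)\sqrt T/p$. Then $R=o(\sqrt T)$, and \eqref{eq:toofew} holds for large $N$. Letting $\gamma\downarrow0$ completes (ii).\qed

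\subsection{Proof of Theorem \ref{thm:moments}}\label{sec:pfmoments}

We use Lemma \ref{lem:mass} with $N=n$ and $\eps=8r_n(\Pi)$. Put $a=e^{-L}$, $z=1/\sigma\in[a,1]$ and $m=\lceil\alpha n\rceil$. For $p\le m$, the map $f\mapsto W(z)=z^mf(1/z)$ is a bijection from $V_p$ onto the span of $z^{m-p},\dots,z^m$. By \eqref{eq:w},
\begin{equation}\label{eq:incomplete}
w^\alpha=z^{\alpha n-m}W(z),\qquad1\le z^{\alpha n-m}\le1/a .
\end{equation}

\paragraph{Statement (i).} Here the constants may depend on $\limsup p_n/n$. Choose $a'$ and $\vartheta\in(0,1)$ such that $a<a'<\vartheta^2$ and $m-p_n\ge\vartheta m$ for large $n$. Scale $f$ so that $\max_{[a,1]}W=1$. The Markov inequality for polynomials gives $|W'|\le Cm^2$ on $[a,1]$, so $\int w\,d\psi\ge cn^{-2}$.

We now reproduce the classical decay estimate for incomplete polynomials. The map
\[
z(\zeta)=\frac{1+a'}2-\frac{1-a'}4\big(\zeta+\zeta^{-1}\big)
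\]
sends the unit circle onto $[a',1]$, sends $1$ to $a'$, and vanishes at $\zeta_0=(1+\sqrt{a'})/(1-\sqrt{a'})$. The function
\[
W(z(\zeta))\,\zeta^{-m}\Big(\frac{\zeta_0\zeta-1}{\zeta_0-\zeta}\Big)^{m-p_n}
\]
is holomorphic for $|\zeta|>1$, including at infinity, and has modulus at most $1$ on the unit circle. By the maximum principle, for $1<\zeta<\zeta_0$,
\[
|W(z(\zeta))|\le e^{m\omega(\zeta)},\qquad\omega(\zeta)=\log\zeta+\vartheta\log\frac{\zeta_0-\zeta}{\zeta_0\zeta-1}.
\]
We have $\omega(1)=0$ and $\omega'(1)=1-\vartheta/\sqrt{a'}<0$. Hence $W\le e^{-cm}$ on a fixed subinterval of $(a,a')$. The corresponding interval $I$ of values of $\psi$ satisfies $\Pi(I)\le e^{-cn}$ for large $n$.

If $\eps\le|I|/2$, then $I$ contains a ball of radius $\eps$. Since $\eps\ge cn^{-1/2}$, at most $C\sqrt n$ such balls cover $[0,L]$. By \eqref{eq:chain},
\[
1\le C\sqrt n\,e^{Cn\eps}e^{-cn}.
\]
In every case, $\eps$ is bounded away from $0$ for large $n$.

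\paragraph{Statement (ii).} We use the following theorem of Saff and Varga \cite{Saff1978} and von Golitschek \cite{Golitschek1980}; see also \cite[Section VI.1]{SaffTotik1997}. Let $0<\vartheta<1$. Every continuous function on $[0,1]$ that vanishes on $[0,\vartheta^2]$ is the uniform limit of polynomials $\sum_{j=k_m}^ma_{j,m}z^j$, $m=1,2,\dots$, with $k_m/m\to\vartheta$.

Choose $0<\vartheta'<\vartheta<\sqrt a$ such that $p_n\ge(1-\vartheta')m$ for large $n$. Let $X_m$ be the span of the $z^j$ with $\vartheta'm\le j\le m$. Since $\vartheta^2<a$, the theorem shows that the distance in $C[a,1]$ from any fixed function to $X_m$ tends to $0$. These distances are $1$-Lipschitz, so the convergence is uniform on the compact set $\{z^x:0\le x\le1\}$. There are thus $W_n\in X_m$ with $W_n(z)-z^{m-\alpha n}\to0$ uniformly on $[a,1]$. The polynomial $f_n(\sigma)=\sigma^mW_n(1/\sigma)$ has degree at most $p_n$, and by \eqref{eq:incomplete} its density $w$ tends uniformly to $1$. In particular $f_n>0$ for large $n$. The posterior error is at most the distortion times $r_n(\Pi_0)$, which is $O(n^{-1/2})$.

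\paragraph{Statement (iii).} Remove from $[1,e^L]$ the real parts of the zeros of $f$. One of the remaining intervals has length at least $(e^L-1)/(p+1)$. On its middle third, $f$ has constant sign and $|f'/f|\le C(p+1)^2$. Let $I$ be the corresponding interval of values of $\psi$, so that $|I|\ge c/(p+1)$.

Let $c_0$ be a small constant. If $(p+1)^2\ge c_0n$, the bound $r_n\ge cn^{-1/2}$ suffices. Otherwise, either $w=0$ on $I$, or $\frac{d}{d\psi}\log w\le-n/2$ on $I$. Suppose that $\eps\le|I|/4$. Then $I$ contains two intervals of radius $\eps$ whose centers are at distance $x=|I|-2\eps\ge\eps$. Their masses are positive by \eqref{eq:chain}, which excludes $w=0$. The ratio of their masses is at least $e^{nx/2}$, and by \eqref{eq:chain} it is at most $e^{2Cn\eps x}$. Hence $\eps\ge1/(4C)$. In every case $\eps\ge c/(p+1)$.\qed

\section{Conclusion}\label{sec:conclusion}

For the stratified models considered here, no fixed finite list of constraint functions makes positive $D_\alpha$-reference priors uniformly consistent as the number of strata grows. In the Gaussian model with $q$ variances in a compact range, constraints on the variances that serve all designs of size about $N$ must number of order $N^{q/2}$ to give the parametric rate, while $q$ suffice under the KL divergence. The two criteria select the same prior in the absence of constraints, but they differ greatly in how easily that prior can be corrected. It remains open whether the constants of Theorems \ref{thm:exact} and \ref{thm:moments} can be reached when the prescribed values are also independent of the design.

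\end{document}
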